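# A Sharp Threshold for the Optimality of Knowledge Transfer in Kernel Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student network can be trained to fit the labels while each of its hidden units imitates a unit of a teacher. This method has been analyzed in the kernel regime, where the weights barely move. Its loss does not reach zero, so convergence says nothing about optimality. We ask whether the kernel regime contains the best student. For ReLU networks and $n$ Gaussian samples in a proportionally large dimension $d$, we show that it does exactly when $\lim n/d\ge2$. Above the threshold, all near-optimal students agree with the one found by gradient flow. Below it, the kernel regime misses the optimum by a constant, and every near-optimal student changes a constant fraction of its activation pattern. We also compute the learning curve, which slows from exponential decay to $t^{-1/2}$ at the threshold, and the predictions on new inputs. The results concern the nonlinear network, whose width may grow arbitrarily slowly.

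## 1 Introduction

In knowledge transfer, a trained teacher supplies information beyond the labels. This information may consist of its outputs, as in distillation [2], or of its hidden activations [3]. Transfer through outputs has been studied for linear classifiers in [4], for wide networks in [5], and recently for high-dimensional linear regression in [6, 7].

Panahi et al. [1] analyzed transfer through the hidden units of a two-layer network. They worked in the kernel regime [8, 9] and used Laplace transforms to describe the limit and the speed of training. Their hypotheses make the Gram matrix of every single unit invertible, which requires $n\le d$. This fails for a ReLU unit, which is silent on about half of the samples.

Without a teacher, a wide network interpolates the labels and is therefore a global minimizer [9]. With a teacher, the two parts of the loss compete and this certificate is lost. It was observed in [10] that lazy training of an under-parametrized model can stop at a local minimum. In our problem the network is heavily over-parametrized, and we will see that the kernel regime is optimal only when there is *enough* data.

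Several works are close to parts of our analysis. In [11], unit-wise natural gradient with $n\le d$ is shown to act isotropically, with a factor $1/2$ for ReLU. The same factor appears below. In [12], the linearized network without a teacher is related to ridge regression. Ensembles of subsampled least squares fits are related to ridge regression in [13, 14]; our ReLU gates act as subsamples, but they depend on the inputs and the fits are coupled. The ratio $n/d=2$ goes back to Cover [15], and it governs the recovery of planted models under weight decay in [16]. None of these works treats the objective of [1].

**Contributions:**

i) We compute the high-dimensional learning curve of the ReLU student (Theorem 1).

ii) We prove that the kernel regime is asymptotically globally optimal if and only if $\lim n/d\ge2$. For $\lim n/d<1$ we also find the true optimum (Theorem 2).

iii) We obtain the exact exponential rate of the curve, and a power law at the threshold (Theorem 3).

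iv) We identify the predictions of the student, and above the threshold those of every near-optimal student (Theorem 4).

## 2 Problem Formulation

The student is
$$f_W(x)=\sum_{k=1}^m\frac{a_k}{\sqrt m}\sigma(w_k^Tx),\qquad \sigma(z)=\max(z,0),$$
with fixed signs $a_k$. The teacher provides $m$ of its units, with weights $w_k^0$. For a fixed $\lambda>0$, the objective of [1], divided by $n$, is
$$L(W)=\frac1n\sum_i(y_i-f_W(x_i))^2+\frac\lambda n\sum_{i,k}\big(\sigma(x_i^Tw_k)-\sigma(x_i^Tw_k^0)\big)^2 .$$
As in [1], training starts from the teacher's weights $W^0$. We write $W(t)$ for any absolutely continuous solution of the gradient flow of $nL/2$, where $\sigma'(0)$ may take any time-dependent values in $[0,1]$.

The inputs are $N(0,I/d)$ and form the rows of $X$. We let $n,d,m\to\infty$ with $n/d\to\gamma\in(0,\infty)$. The teacher is independent of the sample and its units are nearly orthogonal on average. Section 5.1 gives the assumptions, which are in force throughout. Limits and $o(1)$ terms are in probability, and inequalities between random quantities hold with probability tending to one. Positive constants $c,C$ do not depend on $n,d,m$.

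We measure the departure from the teacher by
$$\Delta(W)=\frac1{md}\sum_k\|w_k-w_k^0\|^2,\qquad N(W)=\frac{\#\{(k,i):x_i^Tw_k^0\le0<x_i^Tw_k\}}{mn}.$$
A sequence of students is *lazy*, or in the kernel regime, if $\Delta\to0$. It is *near-optimal* if $L(W)=\inf L+o(1)$. Our question is: *can a lazy student be near-optimal?*

## 3 Main Results on Dynamics and Optimality

**Definitions:** Let $b=f_{W^0}$, and let $\xi=y-b(x)$ be the initial residual. Write $\xi=\theta^Tx+\varepsilon$ with $\mathbb E[x\varepsilon]=0$, and set
$$\alpha=\lim\mathbb E(\theta^Tx)^2,\qquad\beta=\lim\mathbb E\varepsilon^2,\qquad \ell_0=\alpha+\beta .$$
Thus $\beta$ collects the nonlinear part and the noise. We also write $\xi$ for the vector of the $n$ residuals. Let $M$ be the Marchenko–Pastur limit of the spectral distribution of $G=XX^T$. For $s>0$, define $\tau=\tau(s)>0$ and $\nu=\nu(s)$ by
$$\frac1\tau=s+\frac{\lambda\gamma/2}{1+\lambda\tau},\qquad \nu=s\tau+\frac{4s}{1+2\lambda}.\tag{1}$$

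### 3.1 What loss does the student reach?

**Theorem 1.** *For each fixed $t$, $L(W(t))\to\ell(t)=\int e^{-2pt}\mu(dp)$, where the measure $\mu$ on $[0,\infty)$ is determined by*
$$\int\frac{\mu(dp)}{s+p}=\frac{2\lambda\ell_0}{(1+2\lambda)s}+\frac4{(1+2\lambda)^2}\int\frac{\alpha x+\beta}{x+\nu(s)}M(dx).\tag{2}$$
*The final value of $\ell$ is*
$$\ell_\infty=\frac{\lambda}{\lambda+1/2}\times\begin{cases}\ell_0,&\gamma\le2,\\[1mm] \ell_0+\dfrac{\beta(\gamma-1)(\gamma-2)}{\gamma(1+2\lambda(\gamma-1))},&\gamma>2.\end{cases}$$

The measure $\mu$ is the continuum limit of the poles introduced in [1], weighted by their overlaps with the residual.

### 3.2 Can another student do better?

Our main result compares $\ell_\infty$ with the infimum over all weights.

**Theorem 2.**

*(a) If $\gamma\ge2$, then $\inf L\to\ell_\infty$, and $W(t_n)$ is near-optimal for every $t_n\to\infty$. If $\gamma>2$, every near-optimal student satisfies $\Delta(W)\le C/m$ and*
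$$\frac1d\sum_k\|w_k-w_k(t_n)\|^2\to0 .$$

*(b) If $\gamma<2$, every lazy student has $L\ge\ell_\infty-o(1)$, whereas $\inf L\le\ell_\infty-c$. Every near-optimal student has $N(W)\ge c$ and $\Delta(W)\ge c$. The flow satisfies $L(W(t_n))\to\ell_\infty$ whenever $t_n\to\infty$ and $t_n=o(m)$.*

*(c) For all $\gamma$, $\inf L\ge\frac{\lambda}{\lambda+3/4}\ell_0-o(1)$. If $\gamma<1$, then $\inf L$ converges to this bound.*

The flow is lazy at times $o(m)$, so a lazy near-optimal student exists if and only if $\gamma\ge2$. The threshold depends neither on $\lambda$ nor on the labels.

### 3.3 How long does training take?

**Theorem 3.** *Let $p_\pm=\lambda(1\pm\sqrt{\gamma/2})^2$. The support of $\mu$ contains $[p_-,p_+]$. As $t\to\infty$,*
$$\ell(t)-\ell_\infty=e^{-(2p_-+o(1))t}\qquad\text{if }\gamma\ne2,$$
$$\ell(t)-\ell_\infty\sim\frac{\beta}{(1+2\lambda)^2}\sqrt{\frac{2\lambda}{\pi t}}\qquad\text{if }\gamma=2\text{ and }\beta>0 .$$

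### 3.4 Further Remarks

**Origin of the threshold:** The teacher imposes about $n/2$ equations on the $d$ weights of a unit, and only inequalities on the other samples. When $n<2d$, the unit can move at no cost until a constant fraction of its silent samples is about to fire. It can then respond to these samples too. Small motions cannot exploit this freedom.

**Three values of the loss:** If a fraction $q$ of the units can help with each sample, the best loss is $\lambda\ell_0/(\lambda+q)$. The final value in [1] corresponds to $q=1$, which by Theorem 2(c) no ReLU student attains. For $\gamma<1$, the kernel regime has $q=1/2$ and the optimum has $q=3/4$. The ratio of these two losses tends to $3/2$ as $\lambda\to0$.

**Speed and conditioning:** The rate $p_-$ is proportional to $\lambda$, in line with the bound in [1]. However, the ratio of the extreme nonzero poles is at least $p_+/p_-$. This lower bound is independent of $\lambda$ and diverges at the threshold.

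### 3.5 Consequences on Generalization

**Theorem 4.** *Let $\gamma\ne2$ and define*
$$f_\infty(x)=b(x)+\frac1{1+2\lambda}\,x^T\big(X^TX+(1-\gamma/2)_+I\big)^{-1}X^T\xi .$$
*For each fixed $t$, $\|f_{W(t)}-f_\infty\|_{L^2}\le Ce^{-ct}+o(1)$, where the norm is taken over a new input and $c,C$ do not depend on $t$. If $\gamma>2$, then $\|f_W-f_\infty\|_{L^2}\to0$ for every near-optimal student.*

For comparison, the linearized ReLU network without a teacher has a self-induced ridge penalty equal to $1$ in these units [12]. Any $\lambda>0$, however small, gives the penalty $(1-\gamma/2)_+$ instead. For example, if $\gamma>2$ and $\beta=0$, the limiting test error is $\alpha(2\lambda/(1+2\lambda))^2$, which vanishes with $\lambda$.

## 4 Analysis and Insights

### 4.1 Rescaled Dynamics

A bar denotes the average over $k$. For vectors we put $\langle u,v\rangle_n=u^Tv/n$, and for arrays $u=(u_k)$, $v=(v_k)$ we put $\langle u,v\rangle_n=\overline{u_k^Tv_k}/n$. A vector is $o(1)$ if its norm $\|\cdot\|_n$ is.

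Let $z_k=Xw_k^0$ and $A_k=\{i:z_{ki}>0\}$. Let $D_k$ be the diagonal matrix of the gates $D_{ki}=1\{i\in A_k\}$. Write $w_k=w_k^0+a_kv_k/\sqrt m$ and
$$h_k(v)=a_k\sqrt m\,\big[\sigma(z_k+a_kXv_k/\sqrt m)-\sigma(z_k)\big].$$
With $\tilde D_k$ denoting the current gates, we have
$$L=\|\xi-\bar h\|_n^2+\lambda\|h\|_n^2,\qquad \dot v_k=X^T\tilde D_k(\xi-\bar h-\lambda h_k),\qquad\Delta=\frac n{dm}\|v\|_n^2.\tag{3}$$
An absolutely continuous function has zero derivative almost everywhere on its zero set. The chain rule therefore applies and gives $\dot L=-2\|\dot v\|_n^2$. Hence $L$ is nonincreasing, and by Cauchy–Schwarz,
$$\Delta(W(t))\le Ct/m.\tag{4}$$

### 4.2 Frozen Gates: Analysis by Laplace Transform

Following [1], we compare (3) with the system whose gates are frozen. Define $Ju=\overline{D_kXu_k}$, with adjoint $(J^*\xi)_k=X^TD_k\xi$. The frozen system is
$$\dot u_k=X^TD_kr_k,\qquad r_k=\xi-Ju-\lambda D_kXu_k,\qquad u(0)=0.\tag{5}$$
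Equivalently, $\dot u=J^*\xi-\mathcal Au$, where
$$\mathcal A=\mathcal B^*\mathcal B,\qquad\mathcal Bu=\big(Ju,\sqrt\lambda\,(D_kXu_k)_k\big).$$
Its loss is $L^{\rm lin}(u)=\|(\xi,0)-\mathcal Bu\|_n^2$. Put
$$V(s)=s\int_0^\infty e^{-st}u(t)\,dt=(s+\mathcal A)^{-1}J^*\xi.$$
If $\mu_n$ is the spectral measure of $\mathcal B\mathcal B^*$ at $(\xi,0)$, then
$$L^{\rm lin}(u(t))=\int e^{-2pt}\mu_n(dp),\qquad\langle\xi,\xi-JV(s)\rangle_n=\int\frac s{s+p}\,\mu_n(dp).\tag{6}$$

We study this system by removing one sample at a time, a standard device in high-dimensional regression (see e.g. [17]). It evaluates (6). It also shows that the motion is spread over the samples, which is why the width need not be large compared to $n$.

## 5 Proofs

### 5.1 Assumptions and Tools

**Assumption 1.** The pairs $(x_i,y_i)$ are i.i.d., $x_i\sim N(0,I/d)$, and $n/d\to\gamma\in(0,\infty)$.

**Assumption 2.** Half of the $a_k$ equal $1$ and half equal $-1$. We have $m\to\infty$ and $\log m=o(n)$.

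**Assumption 3.** The $w_k^0$ are deterministic, $\|w_k^0\|^2=d$, and the overlaps $\varrho_{kl}=\langle w_k^0,w_l^0\rangle/d$ satisfy $\sum_{k,l}|\varrho_{kl}|=o(m^2)$.

**Assumption 4.** $\mathbb E\xi=0$ and $\mathbb E\xi^8\le C$. The limits $\alpha,\beta$ exist and $\ell_0>0$.

Orthogonal weights satisfy Assumption 3, and so do typical independent uniform ones. Since the signs are balanced, $\mathbb E\xi=0$ just means that the labels are centered. By Assumption 2, an event of probability $1-e^{-cn}$ for one unit holds for all units at once.

Besides the Marchenko–Pastur law [18], we use the following facts about an $n_1\times n_2$ standard Gaussian matrix $Z$.

* **(G1)** [19] With probability at least $1-2e^{-r^2/2}$, its $\min(n_1,n_2)$ singular values lie between $|\sqrt{n_1}-\sqrt{n_2}|-r$ and $\sqrt{n_1}+\sqrt{n_2}+r$.
* **(G2)** (Gordon [20]) For a closed set $Y$ of unit vectors and a standard Gaussian vector $g$,
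$$\mathbb E\min_{\|v\|=1}\max_{y\in Y}y^TZv\ge\mathbb E\max_{y\in Y}g^Ty-\sqrt{n_2}.$$
* **(G3)** (Kashin, Garnaev–Gluskin; see [21, Ch. 10]) If $n_2\ge c_0n_1$, then with probability at least $1-2e^{-cn_1}$, all $y\in\ker Z^T$ satisfy $\|y\|_1\ge c\sqrt{n_1}\|y\|$. Here $c$ depends only on $c_0$.

Since $xx^T$ is even in $x$, conditionally on $A_k$ the matrix $X_S^TX_S$ is Wishart for every $S\subseteq A_k$. So the spectral distribution of $X^TD_kX$ converges to a law $M'$ with an atom $(1-\gamma/2)_+$ at zero and a positive continuous density on $(p_-/\lambda,p_+/\lambda)$. Equation (1) is its Marchenko–Pastur equation:
$$\tau(s)=\int\frac{M'(dx)}{s+\lambda x}.\tag{7}$$

The operator $\mathcal A$ dominates $\lambda\,\mathrm{diag}(X^TD_kX)$ and has the same kernel. For $\gamma\neq2$, (G1) therefore shows that its nonzero eigenvalues are at least $p_--o(1)$. As $J^*\xi$ is orthogonal to the kernel, we obtain in this case, uniformly in $s$ and $t$,
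$$\|u(t)\|_n\le C,\quad\|\dot u(t)\|_n+\|u(t)-u(\infty)\|_n\le Ce^{-ct},\quad\|V(s)-u(\infty)\|_n\le Cs.\tag{8}$$

### 5.2 Proof of Theorem 1

For a fixed index $i$, a prime marks an object computed without sample $i$. We first bound the motion on a single sample.

**Lemma 1.** *For all $k,i,t$, we have $\|u_k(t)\|\le t\|X\|\|\xi\|$ and $\|x_i^Tu_k(t)\|_{L^4}\le C(1+t)^3$.*

*Proof.* The loss $L^{\rm lin}$ is nonincreasing, so $\|\xi-Ju\|\le\|\xi\|$. The term $-\lambda X^TD_kXu_k$ in (5) is contracting, and the first bound follows.

The difference $\delta=u-u'$ solves $\dot\delta=-\mathcal A\delta+\chi$, where
$$\chi_k=D_{ki}\big(\xi_i-\overline{D_{li}x_i^Tu_l'}-\lambda x_i^Tu_k'\big)x_i .$$
Given the other samples, $x_i^Tu_k'$ is Gaussian with variance $\|u_k'\|^2/d$. All moments of $\|X\|$ are bounded. Hence $x_i^Tu_k'$ and $\|\chi_k\|$ are $O(1+t)$ in $L^6$. Contraction, first for the array and then for each block, gives
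$$\big(\overline{\|\delta_l\|^2}\big)^{1/2}\le\int_0^t\big(\overline{\|\chi_l\|^2}\big)^{1/2},\qquad\|\delta_k\|\le\int_0^t\Big(\|X\|^2\big(\overline{\|\delta_l\|^2}\big)^{1/2}+\|\chi_k\|\Big).$$
Now apply the Minkowski and Hölder inequalities to $|x_i^Tu_k|\le|x_i^Tu_k'|+\|x_i\|\|\delta_k\|$. ∎

Next, let $\mathcal F(v)$ be the set of pairs $(k,i)$ with $|z_{ki}|\le|x_i^Tv_k|/\sqrt m$. Outside this set the gates are unchanged and $h=DXv$. Entrywise, we always have
$$|h(v)-DXv|\le|Xv|,\qquad|h(v)-h(u)|\le|X(v-u)|.$$
The fraction of pairs with $|z_{ki}|\le\eta$ is at most $\eta+o(1)$, uniformly in $\eta$. The fraction with $|x_i^Tv_k|>\eta\sqrt m$ is at most $C\Delta/\eta^2$. Thus, uniformly in $v$,
$$N\le\frac{|\mathcal F(v)|}{mn}\le C\Delta^{1/3}+o(1).\tag{9}$$

**Lemma 2.** *For fixed $T$, $\sup_{t\le T}\|v(t)-u(t)\|_n\to0$ and $L(W(T))-L^{\rm lin}(u(T))\to0$.*

*Proof.* We have
$$\|h(v)-DXu\|_n\le\|X\|\|v-u\|_n+\|1_{\mathcal F(u)}Xu\|_n.$$
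Subtracting (5) from (3) therefore gives
$$\|\dot v-\dot u\|_n\le C\big(\|v-u\|_n+\|1_{\mathcal F(u)}Xu\|_n+\|1_{\mathcal F(v)}r\|_n\big).$$
By (4), (9) and Lemma 1, both sets have vanishing density, uniformly on $[0,T]$. The entries of $Xu$ and $r$ are bounded in $L^4$. By Cauchy–Schwarz, the integrals of the last two terms tend to zero. Grönwall's inequality gives the first claim, and the first display then gives the second. ∎

We now state two averaging results, one over the units and one over the samples.

**Lemma 3.** *Let $x\sim N(0,I/d)$ and $\zeta_k=x^Tw_k^0$. Let $\psi$ have polynomial growth, finitely many discontinuities, and $\mathbb E\psi(\zeta_1)=0$. Uniformly over deterministic $|c_k|\le1$ and $\|u_k\|\le\sqrt d$, in every $L^q$ with $q<\infty$,*
$$\overline{c_k\psi(\zeta_k)}\to0,\qquad\overline{\psi(\zeta_k)x^Tu_k}-\mathbb E[\zeta_1\psi(\zeta_1)]\;\overline{u_k^Tw_k^0}/d\to0 .$$

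*Proof.* All moments are bounded, so it suffices to take $q=2$. The Hermite expansion gives $|\mathbb E\psi(\zeta_k)\psi(\zeta_l)|\le C|\varrho_{kl}|$, which proves the first claim.

Write $x^Tu_k=(u_k^Tw_k^0/d)\zeta_k+g_k$, with $g_k$ independent of $\zeta_k$. The first part is handled by the first claim, applied to $z\psi(z)$ minus its mean. It remains to show that $\overline{\psi(\zeta_k)g_k}\to0$.

The quantity $\mathbb E[\psi(\zeta_k)g_k\psi(\zeta_l)g_l]$ is a continuous function of a covariance matrix that ranges over a compact set. It vanishes when $\varrho_{kl}=\mathbb Eg_k\zeta_l=\mathbb Eg_l\zeta_k=0$, since $\zeta_k$ is then independent of the other three variables. These three covariances are small for all but a vanishing fraction of pairs, by Assumption 3 and the bound $\sum_l(\mathbb Eg_k\zeta_l)^2\le\|\varrho\|_{\rm op}\le\|\varrho\|_F=o(m)$. ∎

**Lemma 4.** *For fixed $\nu>0$,*
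$$\langle\xi,(G+\nu)^{-1}\xi\rangle_n\to\int\frac{\alpha x+\beta}{x+\nu}M(dx),\qquad\langle\mathbf 1,(G+\nu)^{-1}\xi\rangle_n\to0 .$$

*Proof.* Take $\zeta=\xi+j\mathbf 1$ with $j\in\{0,\pm1\}$, and put $\eta=(G+\nu)^{-1}\zeta$. Then $\nu\zeta^T\eta$ is the minimum of $\|\zeta-X\vartheta\|^2+\nu\|\vartheta\|^2$, attained at $\hat\theta=X^T\eta$. Removing sample $i$ changes this minimum by at most $(\zeta_i-x_i^T\hat\theta')^2$, which is bounded in $L^2$. By the Efron–Stein inequality, $\langle\zeta,\eta\rangle_n$ has variance $O(1/n)$.

For the mean, block inversion gives $\eta_i=[(G+\nu)^{-1}]_{ii}(\zeta_i-x_i^T\hat\theta')$. The diagonal entry is bounded and converges to $g=\int(x+\nu)^{-1}M(dx)$, which satisfies $1-\nu g=g/(1+\gamma g)$ [18]. Also, $\|\hat\theta-\hat\theta'\|\le\|x_i\||\zeta_i-x_i^T\hat\theta'|/\nu$. With $\rho=\mathbb E\theta^T\hat\theta/d$, we obtain
$$\rho=\tfrac nd\,\mathbb E[\theta^Tx_i\,\eta_i]=\gamma g(\alpha-\rho)+o(1),\qquad\mathbb E\zeta_i\eta_i=g(\alpha+\beta+j^2-\rho)+o(1).$$
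Hence $\langle\zeta,\eta\rangle_n\to\alpha(1-\nu g)+(\beta+j^2)g$. The case $j=0$ is the first claim. Subtracting the cases $j=\pm1$ gives the second. ∎

With these in hand, we can solve the transformed system.

**Lemma 5.** *Fix $s>0$. Let $V=V(s)$, $P=JV$ and $\omega=\overline{V_k^Tw_k^0}/d$. Then $\omega\to0$ and*
$$\bar V=\frac{2X^T(G+\nu)^{-1}\xi}{1+2\lambda}+o(1),\qquad\xi-P=\frac{2\lambda\,\xi}{1+2\lambda}+\frac{4s(G+\nu)^{-1}\xi}{(1+2\lambda)^2}+o(1).$$

*Proof.* Put $e_k=D_k(\xi-P-\lambda XV_k)$, so that $sV_k=X^Te_k$. By Lemma 1, the entries of $P$ and $e_k$ are bounded in $L^4$, and $\|V_k\|\le\|X\|\|\xi\|/s$. We first show that for $\psi$ as in Lemma 3, with entrywise products,
$$\overline{\psi(z_k)(XV_k-\tau e_k)}=\mathbb E[\zeta_1\psi(\zeta_1)]\,\omega\mathbf 1+o(1).\tag{10}$$

Fix $i$. We have $(s+\mathcal A')(V-V')=(e_{ki}x_i)_k$, which in particular gives $\omega-\omega'\to0$ in $L^2$. Let $R_k=(s+\lambda X'^TD_k'X')^{-1}$ and $R=\mathrm{diag}(R_k)$. The Woodbury identity yields
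$$x_i^TV_k=x_i^TV_k'+(x_i^TR_kx_i)e_{ki}-\frac1m\sum_l(x_i^TQ_{kl}x_i)e_{li},$$
$$Q_{kl}=R_kX'^TD_k'(I+J'RJ'^*)^{-1}D_l'X'R_l .$$
The matrices $R_k$ and $Q_{kl}$ are independent of sample $i$, with norms at most $1/s$ and $\|X'\|^2/s^2$. Each quadratic form may thus be replaced by the trace divided by $d$, with error $O(d^{-1/2})$ in $L^4$. By (7), $\mathrm{tr}R_k/d\to\tau$.

Multiply by $\psi(z_{ki})$, average over $k$, and apply Lemma 3 conditionally on the other samples. The term $x_i^TV_k'$ gives $\mathbb E[\zeta_1\psi(\zeta_1)]\omega'$. The last term vanishes, because $\frac1m\sum_k\psi(z_{ki})\,\mathrm{tr}Q_{kl}/d\to0$ in $L^4$ uniformly in $l$. All errors tend to zero in $L^2$ uniformly in $i$, which proves (10).

By Lemma 3, $\overline{D_{ki}}\to1/2$. Hence $F=\bar e$ satisfies
$$F=\tfrac12\xi-(\lambda+\tfrac12)P+o(1),\qquad s\bar V=X^TF.\tag{11}$$
Let $\kappa=\sqrt{2/\pi}$. Taking $\psi=\mathrm{sign}$ in (10) gives $2P-X\bar V-\tau F=\kappa\omega\mathbf 1+o(1)$. Eliminating $P$ and $\bar V$ by (11), we find
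$$F=s(G+\nu)^{-1}\Big(\frac{2\xi}{1+2\lambda}-\kappa\omega\mathbf 1\Big)+o(1).\tag{12}$$

Now take $\psi(z)=(z-\kappa)1\{z>0\}$, for which $\mathbb E[\zeta_1\psi(\zeta_1)]=\frac12-\frac1\pi$. On its support, $\lambda XV_k=\xi-P-e_k$. Since $\overline{\psi(z_k)}(\xi-P)=o(1)$, relation (10) becomes
$$-(1+\lambda\tau)\overline{\psi(z_k)e_k}=\lambda(\tfrac12-\tfrac1\pi)\omega\mathbf 1+o(1).$$
We average over $i$ and use $z_k^Te_k=sV_k^Tw_k^0$ to get
$$\Big(\frac s\gamma+\frac{\lambda(1/2-1/\pi)}{1+\lambda\tau}\Big)\omega=\kappa\langle\mathbf 1,F\rangle_n+o(1).$$
By (12) and Lemma 4, the right side is a nonpositive multiple of $\omega$ plus $o(1)$. Therefore $\omega\to0$, and (11) and (12) give the claims. ∎

We may now prove Theorem 1. By (6) and Lemmas 4 and 5, $\int(s+p)^{-1}\mu_n(dp)$ converges to the right side of (2) for every $s>0$. The measures $\mu_n$ have bounded mass and support, so they converge weakly to a measure $\mu$ satisfying (2). Lemma 2 then gives $L(W(t))\to\ell(t)$.

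The value $\ell_\infty=\mu(\{0\})$ is the limit of $s$ times (2) as $s\to0$. From (1),
$$\nu\to1-\frac\gamma2\ \ (\gamma<2),\qquad\nu\sim\sqrt{\frac s\lambda}\ \ (\gamma=2),\qquad\frac\nu s\to\frac2{\lambda(\gamma-2)}+\frac4{1+2\lambda}\ \ (\gamma>2).\tag{13}$$
For $\gamma\ge2$, the law $M$ has an atom $1-1/\gamma$ at zero, and its remaining support is separated from zero. Substitution gives the stated formula. ∎

### 5.3 Proof of Theorem 2

Theorem 1 and monotonicity give, for every $\gamma$ and every $t_n\to\infty$,
$$\inf L\le L(W(t_n))\le\ell_\infty+o(1).\tag{14}$$
In the three lemmas below we fix a unit and drop its index. We write $Y$ for the restriction of $X$ to $(w^0)^\perp$. It is a Gaussian matrix independent of $z$.

**The case $\gamma>2$.** Here the activations of a unit determine its weights in a stable way.

**Lemma 6.** *If $\gamma>2$, there are $c,\delta>0$ such that with probability $1-e^{-cn}$, for all $v\in\mathbb R^d$:*

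*(i) $\|X_Sv\|\ge c\|v\|$ for every $S\subseteq A$ with $|A\setminus S|\le2\delta n$;*

*(ii) $\|\sigma(z+Xv)-\sigma(z)\|\ge c\|v\|$.*

*Proof.* Up to an exponentially small probability, $|A|\ge(1+c_0)d$ for some $c_0>0$. Given $A$, (G1) proves (i) for each $S$, with a failure exponent that is uniform over small $\delta$. The exponential growth rate of the number of sets $S$ tends to zero with $\delta$. A union bound gives (i).

For (ii), apply (G2) to the nonnegative unit vectors, for which $\mathbb E\max g^Ty\sim\sqrt{n/2}$. With Gaussian concentration, this gives $\|\sigma(Xv)\|\ge c\|v\|$ for all $v$. The left side of (ii) is at least $\|\sigma(Xv)\|-2\|z\|$, which settles the case $\|v\|\ge C\sqrt n$.

For $\|v\|\le C\sqrt n$, remove from $A$ the indices with $z_i\le\delta$, of which there are at most $\delta n$. Also remove the $\lfloor\delta n\rfloor$ indices with the largest $|x_i^Tv|$. On the remaining set $S$, $|x_i^Tv|$ is bounded by a constant, so
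$$|\sigma(z_i+x_i^Tv)-z_i|\ge\min(|x_i^Tv|,\delta)\ge c|x_i^Tv|.$$
Part (i) completes the proof. ∎

Consider any student with $L\le\ell_0+1$. By Lemma 6(ii), $\|v_k\|\le C\|h_k\|$ for every $k$. Thus $\|v\|_n\le C$ and $\Delta\le C/m$. By (9), $\mathcal F(v)$ has vanishing density, uniformly over these students.

Fix $T$, and let $u=u(T)$, $r=r(T)$ and $h^*=DXu$. Expanding the quadratic expression (3) around $h^*$ gives
$$L(W)\ge L^{\rm lin}(u)-2\langle r,h-h^*\rangle_n+\lambda\|h-h^*\|_n^2 .$$
The inner product splits as
$$\langle r,h-h^*\rangle_n=\langle\dot u(T),v-u\rangle_n+\langle r,h-DXv\rangle_n.$$
The first term is at most $Ce^{-cT}$ by (8). The second is at most $\|1_{\mathcal F(v)}r\|_n\|Xv\|_n=o(1)$ by Lemma 1.

If unit $k$ has at most $2\delta n$ pairs in $\mathcal F(v)$, Lemma 6(i) gives $\|v_k-u_k\|\le C\|h_k-h_k^*\|$. The other units form a vanishing fraction. For them, $\|v_k-u_k\|\le C\|h_k-h_k^*\|+C\|u_k\|$, and $\|u_k\|\le CT\sqrt n$. We conclude that
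$$L(W)\ge\ell_\infty+c\|v-u(T)\|_n^2-Ce^{-cT}-o(1),\tag{15}$$
with $c,C$ independent of $T$. Letting $T\to\infty$ and using (14) gives $\inf L\to\ell_\infty$. Applying (15) both to a near-optimal student and to $W(t_n)$ gives $\|v-v(t_n)\|_n\to0$. This proves (a) for $\gamma>2$.

**A counting bound.** For an arbitrary student, let $q_i$ be the fraction of units with $h_{ki}\xi_i>0$. Suppose that $\xi_i>0$, and put $H=\overline{(h_{ki})_+}$. By Cauchy–Schwarz,
$$(\xi_i-\bar h_i)^2+\lambda\overline{h_{ki}^2}\ge(\xi_i-H)_+^2+\frac{\lambda H^2}{q_i}\ge\frac{\lambda\xi_i^2}{\lambda+q_i},\tag{16}$$
where $0/0$ is read as $0$. The same lower bound holds for $\xi_i\le0$ by symmetry.

A unit with $z_{ki}\le0$ has $a_kh_{ki}\ge0$, so it counts towards $q_i$ only if $a_k\xi_i>0$. By Lemma 3, the fraction of active units tends to $1/2$, and the fraction of silent units of each sign tends to $1/4$. So $q_i$ is bounded by a quantity that does not depend on $W$ and tends to $3/4$ in $L^2$. Averaging (16) over $i$ proves the lower bound in (c).

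Moreover, a silent unit counts only if the student has switched it on. Hence $q_i\le\overline{D_{ki}}+N_i$, where the numbers $N_i\in[0,1]$ have average $N(W)$. The map $q\mapsto\lambda/(\lambda+q)$ is Lipschitz, and $\frac1n\sum\xi_i^4\le C$. By Cauchy–Schwarz, uniformly in $W$,
$$L(W)\ge\frac{\lambda\ell_0}{\lambda+1/2}-C\sqrt{N(W)}-o(1).\tag{17}$$

**The case $\gamma=2$.** It remains costly to switch on many samples.

**Lemma 7.** *If $\gamma=2$, then for each small $\eta>0$ there is $\epsilon>0$ such that the following holds with probability $1-e^{-cn}$. Whenever $\|\sigma(Xw)-\sigma(z)\|\le\epsilon\sqrt n$, the set $S=\{i:x_i^Tw>0\}$ satisfies $|S\setminus A|<3\eta n$.*

*Proof.* Condition on $z$. We may assume that $|A|\ge d-\eta n$ and that any $\eta n$ entries of $z$ have norm at least $c_\eta\sqrt n$. For $\epsilon<c_\eta$, the hypothesis forces $|A\setminus S|<\eta n$.

Suppose that $|S\setminus A|\ge3\eta n$. Then $j=|S|-d\ge\eta n$. Both $z_{S\cap A}$ and $z_{S\setminus A}$ have norm at least $c_\eta\sqrt n$, so $\sigma(z_S)$ is at distance at least $c_\eta\sqrt{n/2}$ from the line $\mathbb Rz_S$. Yet it is within $\epsilon\sqrt n$ of $X_Sw\in\mathbb Rz_S+\mathrm{range}(Y_S)$.

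Fix such a set $S$ and project out $z_S$. A fixed unit vector then lies within $\sqrt2\epsilon/c_\eta$ of a uniformly random subspace of dimension $d-1$ and codimension $j$. The squared distance has the law of $\chi_j^2/(\chi_j^2+\chi_{d-1}^2)$, with independent chi-squared variables. By their tail bounds, the probability is at most $3^{-n}$ when $\epsilon$ is small enough. There are at most $2^n$ sets $S$. ∎

If $L(W)\le\ell_0+1$, at most $(\ell_0+1)/(\lambda\epsilon^2)=o(m)$ units violate the hypothesis of Lemma 7. Hence $N(W)\le3\eta+o(1)$. Since $\eta$ is arbitrary, (14) and (17) complete the proof of (a).

**The case $\gamma<2$.** We show that a unit can take control of all samples near its boundary.

**Lemma 8.** *If $\gamma<2$, there is $\delta>0$ such that the following holds with probability $1-e^{-cn}$. Let $I=\{i:z_i>-\delta\}$. Every nonnegative vector $g$ supported on $I$ with $\|g-\sigma(z)\|\le\delta^{3/2}\sqrt n$ equals $\sigma(Xw)$ for some $w$.*

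*Proof.* Condition on $z$. For small $\delta$, we may assume that $|I|\le(1-c_0)d$, $|I^c|\ge n/4$ and $|I\setminus A|\le\delta n$. The constant $c_0$ and the constants $C$ below do not depend on $\delta$.

We have $\|g_I-z_I\|\le\|g-\sigma(z)\|+\|z_{I\setminus A}\|\le2\delta^{3/2}\sqrt n$. By (G1), there is $v_0\perp w^0$ with
$$Y_Iv_0=g_I-z_I,\qquad\|Yv_0\|\le C\delta^{3/2}\sqrt n.$$
Let $Z$ be the restriction of $Y_{I^c}$ to $\ker Y_I$. Given $Y_I$, it is a Gaussian matrix with at least $c_0d-1$ columns. Duality between $\ell_\infty$ and $\ell_1$, followed by (G3), gives
$$\min_{v_1}\|Y_{I^c}v_0+Zv_1\|_\infty=\max_{y\in\ker Z^T,\ \|y\|_1\le1}y^TY_{I^c}v_0\le\frac{C\|Yv_0\|}{\sqrt n}\le C\delta^{3/2}.$$
This is at most $\delta$ when $\delta$ is small. For the minimizing $v_1$, the vector $w=w^0+v_0+v_1$ then satisfies $X_Iw=g_I$ and $X_{I^c}w\le0$. None of the events we used depends on $g$. ∎

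Let $q=\frac12+\frac12\Pr(-\delta<\zeta\le0)>\frac12$, where $\zeta\sim N(0,1)$. Define
$$g_{ki}=1\{z_{ki}>-\delta\}\Big(\sigma(z_{ki})+\frac{a_k\xi_i}{(\lambda+q)\sqrt m}\Big)_+ .$$
Since $\|g_k-\sigma(z_k)\|\le\|\xi\|/(\lambda\sqrt m)=o(\sqrt n)$, Lemma 8 provides a student with these activations.

Let $B_{ki}$ indicate that $z_{ki}>0$, or that $-\delta<z_{ki}\le0$ and $a_k\xi_i>0$. This student has $|h_{ki}|\le|\xi_i|/\lambda$ everywhere. It also has $h_{ki}=B_{ki}\xi_i/(\lambda+q)$, except on pairs with $0<z_{ki}\le|\xi_i|/(\lambda\sqrt m)$, which have vanishing density. By Lemma 3, $(\overline{B_{ki}}-q)\xi_i\to0$ in $L^2$. Therefore (3) gives
$$L\to\frac{\lambda^2+\lambda q}{(\lambda+q)^2}\,\ell_0=\frac{\lambda\ell_0}{\lambda+q}<\ell_\infty .$$
This is the gap in (b). The claims on lazy and near-optimal students follow from (9) and (17). The claim on the flow follows from these together with (4) and (14).

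Finally, if $\gamma<1$, then $X$ is onto and every nonnegative vector is realizable. The construction then works with $\delta=\infty$ and $q=3/4$, which completes (c). ∎

### 5.4 Proof of Theorem 3

By (7), $\nu$ maps the upper half-plane into itself, and (2) extends there analytically. Let $s\to-p$ from above, with $p\in(p_-,p_+)$. Since $M'$ has a positive smooth density at $p/\lambda$, the value $\nu(s)$ converges to a point with positive imaginary part. The imaginary part of (2) then has a strictly negative limit, so $p$ belongs to the support of $\mu$.

For $\gamma\ne2$, the eigenvalue bound preceding (8) gives $\mu((0,p_-))=0$. Thus $p_-$ is the smallest nonzero point of the support, which gives the exponential rate.

For $\gamma=2$, let $U(t)=\int_{p>0}e^{-pt}\mu(dp)$. By (2) and (13), its Laplace transform is asymptotic to $Ks^{-1/2}$ as $s\to0$, with $K=2\beta\sqrt\lambda/(1+2\lambda)^2$. For a monotone function, Karamata's Tauberian theorem [22, XIII.5] turns this into $U(t)\sim K/\sqrt{\pi t}$. It remains to note that $\ell(t)-\ell_\infty=U(2t)$. ∎

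### 5.5 Proof of Theorem 4

Write $f_v$ for the network with rescaled weights $v$. Since $\sigma$ is Lipschitz, $\|f_v-f_{\tilde v}\|_{L^2}\le C\|v-\tilde v\|_n$. Lemma 2 and (8) give, for fixed $s$ and $t$,
$$\|f_{v(t)}-f_{V(s)}\|_{L^2}\le C(e^{-ct}+s)+o(1).$$
We have $\max_k\|V_k\|\le C\sqrt d/s$. Hence the gate of unit $k$ at a new input changes with vanishing probability, uniformly in $k$. Up to $o(1)$ in $L^2$, Lemmas 3 and 5 now give
$$f_V(x)-b(x)=\overline{1\{x^Tw_k^0>0\}x^TV_k}=\frac{x^T\bar V+\kappa\omega}2=\frac{x^T(X^TX+\nu(s))^{-1}X^T\xi}{1+2\lambda}.$$
As $s\to0$, we have $\nu(s)\to(1-\gamma/2)_+$, and $X^TX+(1-\gamma/2)_+I$ has a bounded inverse. This proves the first claim. The second follows from (15) and Lemma 2. ∎

## 6 Conclusions

We determined when the kernel regime solves the knowledge transfer problem of [1] for ReLU students on Gaussian data. It does so exactly when each transferred unit is, asymptotically, active on at least as many samples as it has weights. At this same point, convergence becomes polynomial and the implicit ridge penalty vanishes. We have not determined the value of the optimum for $1\le\gamma<2$, or the behavior of the flow below the threshold at times of order $m$ and beyond. Teachers trained on the student's own sample are also outside our assumptions.

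## References

[1] A. Panahi, A. Rahbar, C. Bhattacharyya, D. Dubhashi, M. Haghir Chehreghani. Analysis of knowledge transfer in kernel regime. CIKM 2022. arXiv:2003.13438.

[2] G. Hinton, O. Vinyals, J. Dean. Distilling the knowledge in a neural network. arXiv:1503.02531.

[3] A. Romero et al. FitNets: Hints for thin deep nets. ICLR 2015.

[4] M. Phuong, C. Lampert. Towards understanding knowledge distillation. ICML 2019.

[5] G. Ji, Z. Zhu. Knowledge distillation in wide neural networks: Risk bound, data efficiency and imperfect teacher. NeurIPS 2020.

[6] H. Dang, P. Patil, A. Rinaldo. Optimal unconstrained self-distillation in ridge regression. arXiv:2602.17565.

[7] W. Wu, F. Zhang, H. Zhang, C. Fang. What makes a strong model? A unified spectral analysis of knowledge transfer over high-dimensional linear regression. arXiv:2606.01292.

[8] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS 2018.

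[9] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR 2019.

[10] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS 2019.

[11] R. Karakida, K. Osawa. Understanding approximate Fisher information for fast convergence of natural gradient descent in wide neural networks. NeurIPS 2020.

[12] A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. Annals of Statistics, 2022.

[13] D. LeJeune, H. Javadi, R. Baraniuk. The implicit regularization of ordinary least squares ensembles. AISTATS 2020.

[14] P. Patil, J.-H. Du. Generalized equivalences between subsampling and ridge regularization. NeurIPS 2023.

[15] T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electronic Computers, 1965.

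[16] Y. Wang, Y. Hua, E. Candès, M. Pilanci. Overparameterized ReLU neural networks learn the simplest model: Neural isometry and phase transitions. arXiv:2209.15265.

[17] N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. PNAS, 2013.

[18] Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices.* Springer, 2010.

[19] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 2001.

[20] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.

[21] S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing.* Birkhäuser, 2013.

[22] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley, 1971.
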